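# The Cost of Exact Ancillary Service in V2G Networks: Optimal Contracts and Iterated Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—An aggregator of electric vehicles (EVs) can follow a service request by posting one unit price. For regular preference distributions, this is known to be optimal when the request must be met only on average. We determine how much profit is lost when the request must be met exactly, in one round, by an $m$-item contract that all $N$ EVs use in the same way. We assume i.i.d. preferences from a known, smooth, strictly regular distribution on a bounded interval. The request is a multiple of the maximum rate, and its share of fleet capacity stays away from 0 and 1. As $N\to\infty$, the least loss for $m=2,3,4,5,6,\dots$ has order $\sqrt N$, $\ln N$, $\sqrt{\ln N}$, $\ln\ln N$, $\sqrt{\ln\ln N},\dots$, and we find every leading constant. The loss is bounded if and only if $m\ge 2\ln^*N-O(1)$. Once $m-2\ln^*N\to\infty$, the gap to the optimal auction decays as $(m-2\ln^*N)^{-2}$, again with an exact constant. If EVs may receive different menus, two items still lose order $\sqrt N$, but three give bounded loss.

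## I. INTRODUCTION

In a vehicle-to-grid (V2G) network, an aggregator supplies ancillary services by adjusting the charging rates of many EVs. Each EV has a private willingness to pay, so the aggregator must work through incentives. Gao, Chen, Wang and Liu [1] treated this as a contract design problem. For regular distributions they proved that the most profitable contract is a single unit price, to which each EV gives a yes-or-no answer.

Their contract meets the request in expectation. With $N$ EVs, the realized response misses by order $\sqrt N$, and backup batteries absorb the difference at no modeled cost. An auction removes this residue, but asks every EV to report its exact preference. This raises a question: how much of the profit in [1] can be kept if delivery must be exact and each EV still chooses from a short, common menu?

We answer this question under the assumptions of Section III, which include smoothness, strict regularity and a request proportional to $N$. The least total loss relative to the profit in [1] behaves as follows, where $\gamma$ is an explicit constant.

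| Items | Loss as $N\to\infty$ |
|---|---|
| 2 | $\Theta(\sqrt N)$ |
| 3 | $\sim\gamma\ln N$ |
| 4 | $\sim\gamma\sqrt{(2/\pi)\ln N}$ |
| 5 | $\sim\gamma\ln\ln N$ |
| 6 | $\sim\gamma\sqrt{(2/\pi)\ln\ln N}$ |
| Unlimited | $\sim\gamma$ |

Every two further items add one logarithm, so no fixed menu size gives bounded loss. Let $\ln^*N$ be the number of logarithms needed to reduce $N$ to at most 1. The loss becomes bounded at $2\ln^*N$ items, up to an additive constant. The orders in the table also hold when backup batteries are available at any fixed positive cost per unit. We then show that the iterated logarithms come from using a common menu, since personalized menus need only three items.

Section II reviews earlier work and Section III states the model. Section IV characterizes the optimal contract for every $N$, and Section V determines its loss. Section VI treats personalized contracts. Section VII gives an example and Section VIII concludes.

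## II. RELATED WORK

Menus of service priorities were studied for electricity by Chao and Wilson [2]. Wilson [3] showed that $m$ priority classes lose efficiency of order $1/m^2$ when aggregate demand is known and supply is random.

The closest work is by Blumrosen, Nisan and Segal [4], on single-item auctions with $m$ possible bids. They obtained $1/m^2$ losses for a fixed number of bidders. For two bids and $N$ uniform bidders, they found losses $O(\log N/N)$ with symmetric mechanisms and $O(1/N)$ with asymmetric ones. Our priority contracts follow their priority games, and the observation that symmetry can cost a logarithm is theirs. In our setting the quantity allocated grows with $N$. A $1/m^2$ bound per EV would then guarantee bounded total loss only with about $\sqrt N$ items, whereas the correct number is $2\ln^*N+O(1)$.

Another line of work bounds the loss of posted prices. For $\Delta$ units, Yan's correlation gap analysis [5] gives a relative loss of about $1/\sqrt{2\pi\Delta}$. In dynamic pricing, the price may change after every customer, and the additive loss against the fluid benchmark is logarithmic under nondegeneracy conditions [6], [7]. In our model, three items reach that order in a single round, and four items do better.

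Our analysis uses Myerson's revenue identity [8] and the revenue curve of Bulow and Roberts [9]. Writing auction revenue as an order-statistic average of that curve is standard. The resulting approximation problem is a form of dual quantization [10], and its fine-scale regime follows the cube-root rule of Panter and Dite [11]. Mayekar and Tyagi [12] used ranges that grow like a tower of exponentials to quantize sub-Gaussian variables, and our upper bounds use that idea. To our knowledge, the hierarchy of losses, its matching lower bounds and the threshold $2\ln^*N$ are new.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. V2G System Model

We consider one time slot of the model in [1], with the maximum charging rate normalized to 1. EV $i$ has a private type $\theta_i$ and obtains utility $\theta_ir_i-p_i$ from rate $r_i\in[0,1]$ and payment $p_i$. Types are i.i.d. with known distribution $F$ on $[\underline\theta,\bar\theta]$.

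The request $\Delta$ is an integer with $q=\Delta/N\in[\eta,1-\eta]$, for a fixed $\eta\in(0,1/2)$. A discharging request takes the same form after adding the discharging cost to each type and reversing signs.

**Assumption 1** (Strict Regularity). *The density $f$ is positive and continuously differentiable on $[\underline\theta,\bar\theta]$, and $\psi(\theta)=\theta-(1-F(\theta))/f(\theta)$ has a positive derivative there.*

This assumption holds throughout. The quantile $u_i=1-F(\theta_i)$ is uniform on $[0,1]$. Define

$$\alpha(u)=F^{-1}(1-u),\qquad R(u)=u\,\alpha(u).$$

Then $R'(u_i)=\psi(\theta_i)$, $R''$ is continuous, and $0<\kappa_0\le -R''\le\kappa_1$ for some constants $\kappa_0,\kappa_1$. The contract of [1] posts the price $\alpha(q)$ and earns $\Pi^*=NR(q)$. We write

$$\lambda=R'(q),\qquad \gamma=\tfrac12q(1-q)\,|R''(q)|.$$

The letters $c$ and $C$ denote positive constants that depend only on $F$ and $\eta$ and may change from line to line. In all limits, $q$ may vary with $N$.

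### B. Contract-Theoretic Formulation

In an *$m$-item contract*, the EVs simultaneously choose items $s_i$, each from a list of at most $m$. Rates and payments are arbitrary functions of $s=(s_1,\dots,s_N)$. The contract recommends a strategy to each EV, which may use independent private randomization. Every possible reply counts as an item, so a posted price has two.

We require the recommended strategies to form a Bayes–Nash equilibrium and to give every type nonnegative expected utility.

**Definition 1** (Exact Contract). *A contract is exact if $\sum_ir_i(s)=\Delta$ for every $s$.*

**Definition 2** (Broadcast Contract). *A broadcast contract recommends the same strategy to all EVs.*

An exact contract must occasionally call on an EV with a negative type and compensate it. We therefore do not impose the restriction in [1] that such EVs stay idle.

**Definition 3** (Loss). *The loss of an exact contract is $\Pi^*-\mathbb E\sum_ip_i$. Let $L_m$ be the least loss of an exact broadcast $m$-item contract. Let $L_\infty$ be the least loss of an exact contract with unrestricted messages, and put $\Gamma_m=L_m-L_\infty$.*

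Define the virtual surplus $V=\mathbb E\sum_iR'(u_i)r_i$. Myerson's identity [8] states that, in equilibrium,

$$\mathbb E\sum_ip_i=V-\sum_iW_i\le V,\tag{1}$$

where $W_i\ge0$ is the expected utility of EV $i$ at type $\underline\theta$.

Any rate rule with $\mathbb E\sum_ir_i=\Delta$ also satisfies

$$\Pi^*-V=\mathbb E\sum_i|R'(u_i)-\lambda|\,\bigl|\mathbf 1(u_i\le q)-r_i\bigr|.\tag{2}$$

Indeed, the two factors have the same sign before absolute values are taken, and the terms containing $\lambda$ sum to zero in expectation.

## IV. OPTIMAL CONTRACT DESIGN

We first describe a family of exact contracts and then show that it contains an optimal broadcast contract.

A *priority contract* gives each EV a set of cuts $G=\{0=g_0<g_1<\dots<g_m=1\}$. Item $j$ is recommended for quantiles in $(g_{j-1},g_j]$, with quantile 0 assigned to item 1. Its score is

$$v_j=\frac{R(g_j)-R(g_{j-1})}{g_j-g_{j-1}}=\mathbb E[R'(u_i)\mid s_i=j],$$

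which strictly decreases in $j$. In the broadcast case, all EVs have the same cuts.

**Algorithm 1: Priority Contract**

1. Announce the cuts and collect one item from each EV.
2. Assign rate 1 in decreasing order of score until the total is $\Delta$. EVs tied at the margin share the remainder equally.
3. For each EV, let $x_l$ be the rate it would receive by choosing item $l$, with the other choices fixed. Put $x_{m+1}=0$.
4. If the EV chose item $j$, charge it $\sum_{l\ge j}\alpha(g_l)(x_l-x_{l+1})$.

**Proposition 1.** *In a priority contract, the recommended strategies are dominant and give nonnegative utility in every outcome. The profit equals $V$. Given these strategies, no exact rate rule has larger $V$.*

*Proof:* If $x_{l+1}>0$, fewer than $\Delta$ other EVs have a score above $v_{l+1}$, and so $x_l=1$. Thus $x_l$ is nonincreasing in $l$. An EV of type $\theta$ that chooses item $j$ obtains

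$$\sum_{l\ge j}(\theta-\alpha(g_l))(x_l-x_{l+1}).$$

The recommended item includes exactly the terms with $\theta\ge\alpha(g_l)$. It is therefore optimal and gives nonnegative utility. This utility is zero at $\theta=\underline\theta$, so equality holds in (1).

By independence, $\mathbb E[R'(u_i)\mid s]$ is the score of EV $i$. Serving the highest scores therefore maximizes $V$. ∎

Let $R_G$ be the piecewise linear function that agrees with $R$ on $G$. Let $U$ have the $\mathrm{Beta}(\Delta,N-\Delta)$ distribution, whose mean is $q$.

**Theorem 1.** *The priority contract with common cuts $G$ earns $N\,\mathbb ER_G(U)$. Some such contract is optimal among exact broadcast $m$-item contracts. Moreover, $L_\infty=N(R(q)-\mathbb ER(U))$, and hence*

$$\Gamma_m=\min_{|G|\le m+1}\Gamma(G),\qquad \Gamma(G)=N\,\mathbb E[R(U)-R_G(U)].\tag{3}$$

*Proof:* Let $S$ be a concave Lipschitz function with $S(0)=0$, and let $\xi_1,\dots,\xi_N$ be independent and uniform on $[0,1]$. The $\Delta$-th smallest of $\xi_2,\dots,\xi_N$ is distributed as $U$ and is independent of $\xi_1$. Since $S'$ is nonincreasing, the sum of the $\Delta$ largest values $S'(\xi_i)$ has expectation

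$$N\,\mathbb E[S'(\xi_1)\mathbf 1(\xi_1<U)]=N\,\mathbb ES(U).\tag{4}$$

Take any exact broadcast contract and discard items of probability zero. Order the others so that $v_j=\mathbb E[R'(u_i)\mid s_i=j]$ is nonincreasing, and put $g_j=\Pr(s_i\le j)$. Let $S(0)=0$ and let $S$ have slope $v_j$ on $(g_{j-1},g_j)$. By independence and (4),

$$V=\mathbb E\sum_iv_{s_i}r_i(s)\le N\,\mathbb ES(U).$$

Because $R'$ decreases and the event $\{s_i\le j\}$ has probability $g_j$,

$$S(g_j)=\mathbb E[R'(u_i)\mathbf 1(s_i\le j)]\le\int_0^{g_j}R'(u)\,du=R(g_j).$$

Thus $S\le R_G$, and

$$V\le N\,\mathbb ER_G(U).\tag{5}$$

The priority contract attains (5), and its profit equals $V$. The right side of (5) is continuous on the compact set $0\le g_1\le\dots\le g_{m-1}\le1$, so an optimum exists.

With unrestricted messages, applying (4) to $S=R$ gives $V\le N\,\mathbb ER(U)$. This profit is attained by serving the $\Delta$ highest types at a price equal to the next highest type. ∎

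Inequality (5) uses no incentive constraint. It holds for every exact rate rule under a common strategy.

## V. THE LOSS OF BROADCAST CONTRACTS

The variable $U$ concentrates within order $N^{-1/2}$ of $q$, while the outermost cuts are fixed at 0 and 1. Cuts near $q$ reduce the typical error, but other cuts are needed to limit the cost of rare deviations. We now count how many.

Put $\sigma=\sqrt{q(1-q)/N}$ and use the coordinate $z=(u-q)/\sigma$. The variable $Z=(U-q)/\sigma$ has a density $h$ on $I=[-A_-,A_+]$, where

$$\eta N\le A_\pm^2\le N/\eta.$$

The cuts form a *grid* in $I$ with at most $m-1$ interior points. If $z$ lies in the cell $[a,b]$ between consecutive grid points, put

$$Q(z)=(z-a)(b-z).$$

Adding points cannot increase $Q$. By concavity of $R$, it cannot increase $\Gamma(G)$ either.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\beta=\eta(1-\eta)$ and $K=[-N^{1/7},N^{1/7}]$.

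**Lemma 1.** *For large $N$, we have $h(z)\le Ce^{-\beta z^2}$ on $I$ and $h=(1+o(1))\varphi$ on $K$. Also $L_\infty\sim\gamma$. For every grid, $\Gamma(G)=\int_IQw$, where the weight $w\ge0$ satisfies:*

1. *$w(z)\le Ce^{-\beta z^2}$ on $I$;*
2. *$c\varphi\le w\le C\varphi$ on $K$;*
3. *$w=(1+o(1))\gamma\varphi$ on cells contained in $K$.*

*These estimates are uniform in $z$, $q$ and the grid.*

*Proof:* This is shown in Appendix A. ∎

Let $\ell_0=N$ and $\ell_k=\ln\ell_{k-1}$ for $1\le k\le k^*$, where $k^*=\ln^*N$ is the first index with $\ell_k\le1$. The next lemma is the core of the lower bound. It shows that each additional logarithm costs one cut on each side.

**Lemma 2.** *For every $\epsilon\in(0,1/2)$ there is $\Lambda=\Lambda(\epsilon,F,\eta)$ with the following property. Suppose that $k\ge1$, $\ell_k\ge\Lambda$ and $\Gamma(G)\le\ell_k^2$, and put $\rho=(1-\epsilon)\sqrt{\ell_k}$. Then the grid has at least $k$ interior points in $[\rho,\infty)$ and at least $k$ in $(-\infty,-\rho]$.*

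*Proof:* Since $N\ge\Lambda$, we may assume that $N$ is large. Let $[a,b]$ be a cell with $b>0$, and put $x=\max(a,0)$. We claim that

$$b\le C\ell_k^2\,e^{(x+2)^2/2}.\tag{6}$$

This is immediate if $b\le2(x+2)$. It also holds if $x+2>N^{1/7}$, because $b\le\sqrt{N/\eta}$. In the remaining case, $Q\ge b/2$ on $[x+1,x+2]\subset K$. Lemma 1 then gives $\ell_k^2\ge\Gamma(G)\ge cb\,\varphi(x+2)$, which is (6).

List the grid from the right as $A_+=b_0>b_1>\cdots$. We prove by induction that

$$b_i\ge(1-\epsilon)\sqrt{\ell_i},\qquad 1\le i\le k.\tag{7}$$

At step $i$, we know that $b_{i-1}>0$ and $b_{i-1}^2\ge\eta\ell_{i-1}/2$. For $i=1$ this is the bound on $A_+$, and for later $i$ it follows from (7). The point $b_i$ exists because the left endpoint of $I$ is negative.

Apply (6) to $[b_i,b_{i-1}]$, square, and take logarithms. Since $\ell_k\le\ell_i$,

$$(\max(b_i,0)+2)^2\ge\ell_i-4\ln\ell_i-C.$$

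As $\ell_i\ge\Lambda$, this implies (7) when $\Lambda$ is large enough. The choice of $\Lambda$ does not depend on $i$ or $k$. The left side of the grid is handled in the same way. ∎

For the upper bounds, put $B=\sqrt{2/\beta}$ and $t_i=B\sqrt{\ell_i}$. Then $t_0\ge A_\pm$ and $t_{k^*}\le B$.

**Lemma 3.** *For large $N$, if the grid contains $\pm t_1,\dots,\pm t_k$, where $0\le k\le k^*$, then*

$$\int_{I\cap\{|z|\ge y\}}Qw\le Ce^{-\beta y^2/2}\qquad\text{for all }y\ge t_k.$$

*Proof:* If $t_i<|z|<t_{i-1}$ with $1\le i\le k$, the cell containing $z$ has length at most $t_{i-1}$. Hence

$$Q(z)\le t_{i-1}^2=B^2e^{\ell_i}\le B^2e^{\beta z^2/2}.$$

Multiply by $w\le Ce^{-\beta z^2}$ and integrate. ∎

To state the two-item constant, define

$$d_-(g)=\frac{R(g)}g-R'(g),\qquad d_+(g)=R'(g)-\frac{R(1)-R(g)}{1-g}.$$

Write $d_\pm=d_\pm(q)$. Both lie between positive constants.

**Theorem 2.** *Let $N\to\infty$ under the assumptions of Section III. The integers $m$ and $k$ may depend on $N$.*

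*(a) If $\Phi(y^*)=d_+/(d_-+d_+)$, then*

$$\Gamma_2\sim(d_-+d_+)\,\varphi(y^*)\sqrt{Nq(1-q)}.$$

*(b) If $k\ge1$ and $\ell_k\to\infty$, in particular if $k$ is fixed, then*

$$\Gamma_{2k+1}\sim\gamma\,\ell_k,\qquad \Gamma_{2k+2}\sim\gamma\sqrt{2\ell_k/\pi}.$$

*(c) If $m-2\ln^*N\to+\infty$, then*

$$\Gamma_m\sim\frac{\sqrt3\,\pi\,\gamma}{(m-2\ln^*N)^2}.$$

*(d) If $m-2\ln^*N$ stays bounded, then $\Gamma_m=\Theta(1)$.*

*In all cases, $L_m=\Gamma_m+(1+o(1))\gamma$.*

*Proof:* **Part (a).** Let the interior cut be $g=q+\sigma y$. Then

$$R_G(u)=R(g)+R'(g)(u-g)-d_-(g)(g-u)^+-d_+(g)(u-g)^+.$$

For bounded $y$, we have $N[R(q)-R(g)-R'(g)(q-g)]=O(1)$. Using $\mathbb EU=q$ and Lemma 1, we obtain, uniformly for bounded $y$,

$$\Gamma(G)=N\sigma\bigl[d_-\mathbb E(y-Z_0)^++d_+\mathbb E(Z_0-y)^++o(1)\bigr],\tag{8}$$

where $Z_0$ is standard normal. In particular, $\Gamma_2=O(\sqrt N)$.

If $|y|\ge2$, then $Q\ge c\sqrt N(|y|-1)$ on $[-1,1]$, so $\Gamma(G)\ge c\sqrt N(|y|-1)$. The optimal $y$ is therefore bounded. The leading expression in the brackets of (8) has derivative $d_-\Phi(y)-d_+(1-\Phi(y))$. Its minimum is attained at $y^*$ and equals $(d_-+d_+)\varphi(y^*)$.

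**Part (b), upper bound.** Put $\rho=\sqrt{\ell_k}$. For $m=2k+1$, use the interior points

$$\pm\rho,\ \pm t_{k-1},\ \dots,\ \pm t_1.$$

For $m=2k+2$, add the point 0.

By Lemma 3, the region $|z|\ge t_{k-1}$ contributes $o(1)$. The region outside $K$ contributes $O(Ne^{-\beta N^{2/7}})=o(1)$. On $\rho\le|z|\le t_{k-1}$, we have

$$Q(z)\le(|z|-\rho)\,t_{k-1}=B(|z|-\rho)e^{\rho^2/2}.$$

The part of this region inside $K$ therefore contributes at most

$$Ce^{\rho^2/2}\int_0^\infty x\,\varphi(\rho+x)\,dx\le C\int_0^\infty xe^{-\rho x}dx=\frac C{\rho^2}=o(1).$$

On $[-\rho,\rho]$, we have $Q\le\rho^2$ in the odd case and $Q\le\rho|z|$ in the even case. Lemma 1 and $\int|z|\varphi=\sqrt{2/\pi}$ give both upper bounds.

**Part (b), lower bound.** Fix $\epsilon\in(0,1/2)$ and now put $\rho=(1-\epsilon)\sqrt{\ell_k}$. By the upper bound, an optimal grid eventually satisfies $\Gamma(G)\le\ell_k^2$. Lemma 2 places at least $2k$ of its interior points outside $(-\rho,\rho)$. Add $\pm\rho$ to the grid, which cannot increase $\Gamma(G)$.

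If $m=2k+1$, then $[-\rho,\rho]$ is a single cell. Hence

$$\Gamma_m\ge(1-o(1))\gamma\int_{-\rho}^{\rho}(\rho^2-z^2)\varphi(z)\,dz\ge(1-o(1))\gamma(\rho^2-1).$$

If $m=2k+2$, there is at most one grid point $y$ in $(-\rho,\rho)$. Add one if there is none. On this interval, $Q(z)\ge|z-y|(\rho-|z|)$. Pairing $z$ with $-z$ and using $|z-y|+|z+y|\ge2|z|$ gives

$$\Gamma_m\ge(1-o(1))\gamma\int_{-\rho}^{\rho}|z|(\rho-|z|)\varphi(z)\,dz\ge(1-o(1))\gamma\bigl(\rho\sqrt{2/\pi}-1\bigr).$$

Let $\epsilon\to0$ in both bounds.

**Part (c), upper bound.** Put $n=m-2k^*$, fix $A\ge1$, and let $J_A=\int_{-A}^A\varphi^{1/3}$. A Gaussian integral gives $J_\infty^3/6=\sqrt3\,\pi$. Uniformly over intervals $[a,b]\subset[-A,A]$ whose lengths tend to zero,

$$\int_a^b(z-a)(b-z)\varphi(z)\,dz=\frac{1+o(1)}6\Bigl(\int_a^b\varphi^{1/3}\Bigr)^3.\tag{9}$$

Fix $\epsilon\in(0,1/4)$, and put $\nu=\lfloor\epsilon n\rfloor$ and $n'=n-2\nu-1$. Use the following interior points:

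- the $2k^*$ points $\pm t_1,\dots,\pm t_{k^*}$;
- those points $\pm j/(\nu-j)$, for $0\le j<\nu$, that lie in the interior of $I$;
- the $n'+1$ endpoints of a partition of $[-A,A]$ into $n'$ intervals with equal integrals of $\varphi^{1/3}$.

There are at most $m-1$ such points. By (9) and Lemma 1, the region $|z|\le A$ contributes at most $(1+o(1))\gamma J_A^3/(6n'^2)$.

For $|z|\le\nu-1$, choose $j\le\nu-2$ so that $|z|$ lies between $j/(\nu-j)$ and $(j+1)/(\nu-j-1)$. The distance between these two points is

$$\frac{\nu}{(\nu-j)(\nu-j-1)}\le\frac{2\nu}{(\nu-j)^2}\le\frac{2(1+|z|)^2}{\nu}.$$

Hence $Q(z)\le(1+|z|)^4/\nu^2$ there. Since $\nu-1\ge B\ge t_{k^*}$ eventually, Lemma 3 shows that $|z|\ge\nu-1$ contributes $o(n^{-2})$. Therefore

$$\limsup\frac{n^2\Gamma_m}{\gamma}\le\frac{J_A^3}{6(1-2\epsilon)^2}+\frac C{\epsilon^2}\int_A^\infty(1+z)^4e^{-\beta z^2}dz.$$

Let $A\to\infty$ and then $\epsilon\to0$.

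**Part (c), lower bound.** Fix $A\ge1$. Take $\Lambda$ from Lemma 2 with $\epsilon=1/4$, and enlarge it so that $\frac34\sqrt\Lambda>A$. Let $k$ be the largest index with $\ell_k\ge\Lambda$. Then $k^*-k$ is bounded independently of $N$.

An optimal grid has $\Gamma(G)\to0$, so Lemma 2 applies. It leaves at most $m-1-2k=n+O(1)$ grid points in $[-A,A]$. Add $\lceil\sqrt n\rceil$ equally spaced points of $[-A,A]$, including $\pm A$. This interval now consists of at most $(1+o(1))n$ cells, whose lengths tend to zero. By (9), Lemma 1 and convexity of $x^3$ on $[0,\infty)$,

$$\Gamma_m\ge(1-o(1))\frac{\gamma J_A^3}{6n^2}.$$

Let $A\to\infty$.

**Part (d).** Put $k=\min\{k^*,\lfloor(m-1)/2\rfloor\}$. Since $k^*-k$ is bounded, so is $t_k$. By Lemmas 1 and 3, the interior points $\pm t_1,\dots,\pm t_k$ give $\Gamma(G)\le Ct_k^2+C=O(1)$.

For the lower bound, choose $k$ as in the lower bound of part (c), with $A=1$. Either $\Gamma_m>1$, or Lemma 2 leaves only $O(1)$ points of an optimal grid in $[-1,1]$. In the second case, some subinterval of $[-1,1]$ of length $\Omega(1)$ contains no grid point. Lemma 1 then gives $\Gamma_m=\Omega(1)$. ∎

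The cuts in part (b) depend only on $N$, $q$, $m$ and $\eta$. The distribution $F$ enters only when they are converted into prices.

**Corollary 1.** *For $m=m(N)\ge2$, the loss $L_m$ is bounded if and only if $m\ge2\ln^*N-O(1)$. Moreover, $L_m-L_\infty\to0$ if and only if $m-2\ln^*N\to+\infty$.*

*Proof:* Every subsequence has a further subsequence on which $m-2k^*$ tends to $-\infty$, stays bounded, or tends to $+\infty$. In the first case, $k=\lfloor(m-1)/2\rfloor$ satisfies $\ell_k\to\infty$, so $\Gamma_m\to\infty$ by parts (a) and (b). The other cases are parts (d) and (c). ∎

The next corollary shows that the lower bounds do not depend on forbidding backup batteries.

**Corollary 2.** *Suppose that only $\mathbb E\sum_ir_i=\Delta$ is required, as in [1], and that the residue $Y=\sum_ir_i-\Delta$ costs $b|Y|$ for some $b>0$. Then the least shortfall of net profit from $\Pi^*$, over broadcast $m$-item contracts, lies between $\min\{1,b/\kappa_1\}L_m$ and $L_m$.*

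*Proof:* Exact contracts give the upper bound. Given any contract, adjust its rates within $[0,1]$ by a total of $|Y|$ so that they sum to $\Delta$. Since $|R'-\lambda|\le\kappa_1$, this raises the right side of (2) by at most $\kappa_1\mathbb E|Y|$. The adjusted rule satisfies (5), so

$$L_m\le(\Pi^*-V)+\kappa_1\mathbb E|Y|.$$

By (1), the shortfall of the original contract is at least $(\Pi^*-V)+b\,\mathbb E|Y|$. Both terms are nonnegative, which proves the claim. ∎

## VI. PERSONALIZED CONTRACTS

A broadcast contract makes every EV carry the cuts that guard against rare deviations. With different menus, a few EVs can carry them for the whole fleet. Let $P_m$ be the least loss of an exact $m$-item contract without the broadcast restriction.

**Theorem 3.** *Under the assumptions of Section III, $P_2=\Theta(\sqrt N)$ and $P_3=\Theta(1)$.*

*Proof:* We have $P_2\le L_2=O(\sqrt N)$ and $P_3\ge L_\infty=\Omega(1)$. It remains to prove the opposite bounds.

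**Two items.** Define the random variables $\hat v_i=\mathbb E[R'(u_i)\mid s_i]$ and $\chi_i=\mathbf 1(\hat v_i>\lambda)$. Put

$$D_i=\mathbb E(R'(u_i)-\lambda)^+-\mathbb E(\hat v_i-\lambda)^+\ge0.$$

Since $\mathbb E\hat v_i=\mathbb ER'(u_i)$, the negative parts have the same difference $D_i$. We have $\Pi^*=\lambda\Delta+\sum_i\mathbb E(R'(u_i)-\lambda)^+$, and exactness gives $V=\lambda\Delta+\mathbb E\sum_i(\hat v_i-\lambda)r_i$. Hence

$$\Pi^*-V=\sum_i\Bigl(D_i+\mathbb E\bigl[|\hat v_i-\lambda|\,|\chi_i-r_i|\bigr]\Bigr).\tag{10}$$

Let $\delta=\kappa_0\eta^2/4$. The positive and negative parts of $R'(u_i)-\lambda$ both have mean at least $2\delta$. If $D_i\le\delta$, both parts of $\hat v_i-\lambda$ have mean at least $\delta$. Since $\hat v_i$ takes at most two values, one is then at least $\lambda+\delta$ and the other is at most $\lambda-\delta$. Each has probability at least $\delta/\kappa_1$.

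Consequently, whether or not $D_i\le\delta$, the $i$-th term of (10) is at least $\delta\,\mathbb E|\chi_i-r_i|$. With $X=\sum_i\chi_i$, the loss is therefore at least $\delta\,\mathbb E|X-\Delta|$.

If more than half the EVs have $D_i>\delta$, then (10) is already at least $\delta N/2$. Otherwise, independence gives $\operatorname{Var}X\ge cN$ and $\mathbb E(X-\mathbb EX)^4\le3N^2$. By the triangle and Hölder inequalities,

$$2\,\mathbb E|X-\Delta|\ge\mathbb E|X-\mathbb EX|\ge\frac{(\operatorname{Var}X)^{3/2}}{(\mathbb E(X-\mathbb EX)^4)^{1/2}}\ge c\sqrt N.$$

**Three items.** Let $N$ be large, and put $M=\lceil\frac18\log_2N\rceil$ and $\tau_l=4^l/\sqrt N$. For each $l=0,\dots,M$, form two groups of $\lfloor N2^{-l-2}\rfloor$ EVs. The sizes sum to at most $N$, so all groups can be disjoint.

Give the first group at level $l$ the interior cuts $q-\tau_l$ and $q$. Give the second group $q$ and $q+\tau_l$. All remaining EVs have the single interior cut $q$. These cuts lie in $(0,1)$ because $\tau_M\le4N^{-1/4}$. By Proposition 1, it suffices to find one exact rate rule for which (2) is bounded.

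The chosen items reveal every indicator $\mathbf 1(u_i\le q)$, and hence $Y=\sum_i\mathbf 1(u_i\le q)-\Delta$. In a level-$l$ group, the number of EVs choosing the middle item is binomial with mean at least $2^{l-3}\sqrt N$. Let $\mathcal E$ be the event that each such count is at least $2^{l-4}\sqrt N$ and that $|Y|\le2^{M-4}\sqrt N$. The Chernoff and Hoeffding bounds give

$$\Pr(\mathcal E^c)\le2(M+1)e^{-\sqrt N/64}+2e^{-2\cdot4^{M-4}}\le Ce^{-cN^{1/4}}.$$

On $\mathcal E$, take the least $l\ge0$ with $|Y|\le2^{l-4}\sqrt N$, and start from the rates $\mathbf 1(u_i\le q)$. If $Y>0$, switch off $Y$ middle-item EVs in the first level-$l$ group. If $Y<0$, switch on $|Y|$ middle-item EVs in the second. The resulting rates sum to $\Delta$.

With $T=|Y|/\sqrt N$, minimality of $l$ gives $2^l\le1+32T$. The sum in (2) is thus at most

$$\kappa_1\tau_l|Y|\le\kappa_1(1+32T)^2T.$$

Its expectation is bounded, because $\Pr(T\ge t)\le2e^{-2t^2}$. Outside $\mathcal E$, use any exact allocation. This contributes at most $\kappa_1N\Pr(\mathcal E^c)=o(1)$. ∎

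## VII. AN EXAMPLE

The simulations in [1] use types uniform on $[-1,1]$. In this case,

$$R(u)=u-2u^2,\qquad \gamma=2q(1-q),\qquad d_-=2q,\qquad d_+=2(1-q).$$

Take a request equal to one tenth of fleet capacity. Then $\Pi^*=0.8N$, and Theorem 1 gives $L_\infty=0.18N/(N+1)$ exactly. With rounded coefficients, the leading terms of $L_2$, $L_3$ and $L_4$ are

$$0.105\sqrt N,\qquad 0.18\ln N,\qquad 0.144\sqrt{\ln N}.$$

The threshold $2\ln^*N$ equals 6 for all $16\le N\le3\times10^6$. Because iterated logarithms grow so slowly, the leading terms should not be read as accurate estimates at such fleet sizes. For a given fleet, (3) gives the exact optimum.

## VIII. CONCLUSIONS

We determined how closely an exact, one-round broadcast contract can approach the profit of the posted price in [1], for smooth, strictly regular preferences and requests proportional to fleet size. A third item reduces the loss from order $\sqrt N$ to order $\ln N$, and every two further items add one logarithm. Bounded loss requires $2\ln^*N-O(1)$ items, and the familiar inverse-square improvement applies only to the items beyond that threshold. With personalized menus, three items are necessary and sufficient for bounded loss. We assumed a known distribution throughout, and the cost of learning the cuts remains open.

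## APPENDIX A
## PROOF OF LEMMA 1

Put $u=q+\sigma z$ and

$$H(u)=q\ln\frac qu+(1-q)\ln\frac{1-q}{1-u}.$$

Applying Stirling's formula to the normalizing constant of the Beta density gives, uniformly in $q$ and $z$,

$$h(z)=\frac{1+o(1)}{\sqrt{2\pi}}\cdot\frac{q(1-q)}{u(1-u)}\,e^{-NH(u)}.$$

On $K$, we have $u-q\to0$ and $NH(u)=z^2/2+O(|z|^3/\sqrt N)=z^2/2+o(1)$. Thus $h=(1+o(1))\varphi$ there.

For every $u\in(0,1)$,

$$\eta\ln\frac1{u(1-u)}\le q\ln\frac1u+(1-q)\ln\frac1{1-u}\le H(u)+\ln2.$$

Hence $h(z)\le Ce^{-NH(u)/2}$ when $N\ge2/\eta$. Pinsker's inequality $H(u)\ge2(u-q)^2$ now gives

$$h(z)\le Ce^{-q(1-q)z^2}\le Ce^{-\beta z^2}.$$

For $z$ in a cell $[a,b]$, the error formula for linear interpolation gives

$$N\bigl(R(u)-R_G(u)\bigr)=\tfrac12q(1-q)\,|R''(\zeta)|\,Q(z)$$

for some $\zeta\in[q+\sigma a,q+\sigma b]$. We may therefore take

$$w(z)=\tfrac12q(1-q)\,|R''(\zeta)|\,h(z).$$

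The first two properties of $w$ follow from $\kappa_0\le|R''|\le\kappa_1$. On a cell contained in $K$, we have $|\zeta-q|\le\sigma N^{1/7}\to0$. The third property follows from uniform continuity of $R''$.

Finally, Taylor's formula and $\mathbb EU=q$ give

$$L_\infty=\tfrac12q(1-q)\,\mathbb E\bigl[|R''(\zeta')|Z^2\bigr],$$

with $\zeta'$ between $q$ and $U$. The two estimates for $h$ show that this is $(1+o(1))\gamma$. ∎
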